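# CRITICAL GRAPHS, TOUGHNESS AND SUBTOURS, OR THE STRENGTH OF THE $P_k$ HIERARCHY ON LARGE GRAPHS

Claude

*Autonomous unpublished manuscript*

A *perfect $P_k$-matching* covers the nodes of a graph by disjoint doubled edges and cycles of length greater than $k$. Cornuéjols and Pulleyblank proposed these matchings as a hierarchy of relaxations for the travelling salesman problem. We compare the hierarchy with two older relaxations, toughness and subtour elimination, and prove the following results:

1. For every $t>1$ there is a constant $C$ such that every $t$-tough graph with at least $C^k$ nodes has a perfect $P_k$-matching. For $t=1$ and $k\ge5$ there are arbitrarily large counterexamples.
2. If $n\ge 10^{9k}$ and the edge costs of $K_n$ take only two values, then the bound given by perfect $P_k$-matchings is at most the subtour elimination bound. For every $k\ge12$ this fails for some $n>2^{k/12}$. We do not settle the case of arbitrary costs.
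3. For all $k$ and $m$, every sufficiently large $P_k$-critical graph either fails to be 1-tough or contains an explicit obstruction, in which $m$ separate parts compete for at most $2k$ nodes.

## 1. Introduction

Let $G=(V,E)$ be a graph. A *perfect 2-matching* is a vector in $\{0,1,2\}^E$ whose entries sum to 2 at each node. Its edges of value 1 form cycles. If all these cycles have more than $k$ edges, it is a *perfect $P_k$-matching*. A graph is *$P_k$-critical* if it has no perfect $P_k$-matching, although each of its node-deleted subgraphs has one. It is *hypomatchable* if each node-deleted subgraph has a perfect matching. A path or cycle $H$ is *nice* in $G$ if $G-V(H)$ has a perfect matching. A nice cycle with more than $k$ nodes gives a perfect $P_k$-matching.

**Theorem 1.1.** (Cornuéjols, Pulleyblank [5]) *The $P_k$-critical graphs are the hypomatchable graphs with no nice cycle of length greater than $k$. A graph $G$ has a perfect $P_k$-matching exactly when, for every $X\subseteq V$, at most $|X|$ components of $G-X$ are $P_k$-critical.*

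For graphs of odd order these relaxations converge to Hamiltonicity as $k$ grows. Each fixed level can be decided in polynomial time [5], and Pap [13] solved the weighted problem for each fixed $k$. Two questions remain.

1. What do the $P_k$-critical graphs look like for general $k$?
2. When does level $k$ reveal something that the standard relaxations miss?

The first question is answered in [5] for $k\le 6$. We show that, for every $k$, all but finitely many $P_k$-critical graphs contain one of two simple obstructions. This answers the second question for toughness, and for subtour elimination with two-valued costs.

We write $c(G)$ for the number of components of $G$, and $\delta(U)$ for the set of edges with exactly one end in $U$. For a vector $x$ and an edge set $F$ we put $x(F)=\sum_{e\in F}x_e$. The letters $h,k,m$ denote positive integers. No attempt has been made to optimize constants.

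## 2. Two other relaxations of the Hamilton cycle problem

Following Chvátal [4], a connected graph is *$t$-tough* if $|X|\ge t\,c(G-X)$ whenever $c(G-X)\ge2$. Hamiltonian graphs are 1-tough. By Tutte's theorem, a 1-tough graph has a perfect matching if its order is even, and is hypomatchable if its order is odd.

A recent preprint [14] announces a proof of Chvátal's conjecture that some fixed toughness forces a Hamilton cycle. That toughness must be at least $9/4$ [1]. For every $t>0$, Jung and Wittmann [10], improving on [3], showed that 2-connected $t$-tough graphs on $n$ nodes have cycles of length $\Omega(\log n)$. These cycles need not be nice. For nice cycles there is a threshold at $t=1$.

**Theorem 2.1.** *Let $t>1$, and let $G$ be a $t$-tough graph with at least $(7500\,t/(t-1))^{2k}$ nodes. Then every node of $G$ lies on a nice cycle of length greater than $2k$. In particular, $G$ has a perfect $P_k$-matching.*

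The *subtour polytope* [6], [9] consists of the vectors $x\ge0$ on the edges of $K_n$ such that $x(\delta(v))=2$ for every node $v$, and $x(\delta(U))\ge2$ for every nonempty proper node set $U$.

**Theorem 2.2.** *Let $n\ge10^{9k}$ and let $F$ be a set of edges of $K_n$. If the inequality $x(F)\le r$ holds for all perfect $P_k$-matchings of $K_n$, then it holds on the subtour polytope. Equivalently, if the edge costs take only two values, then the minimum cost of a perfect $P_k$-matching is at most the minimum cost over the subtour polytope.*

This covers the travelling salesman problem with distances 1 and 2. It also covers the inequalities $x(E')\le|V'|-1$ that are associated in [5] with $P_k$-critical graphs $(V',E')$. We show in Section 6 that an exponential bound on $n$ is necessary.

Both theorems follow from a structure theorem. A *bottleneck of width $m$* in $G$ consists of pairwise disjoint node sets
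$$X,\quad S_0,S_1,\dots,S_m,\quad K(s)\ \text{ for each } s\in S=S_0\cup\dots\cup S_m,$$
such that

a) the sets $S_1,\dots,S_m$ and all the sets $K(s)$ are nonempty;

b) for $0\le i\le m$ and $s\in S_i$, every edge leaving $K(s)$ goes to $X\cup S_0\cup S_i$.

We call $X$ the *neck*.

**Theorem 2.3.** *Let $G$ be a 1-tough graph with at least $(2500(1+m/h))^{2h}$ nodes, and let $v$ be a node. Then $v$ lies on a nice cycle with at least $2h+3$ nodes, or $G$ has a bottleneck of width $m$ whose neck has at most $2h$ nodes.*

Taking $h=k$ gives the third result in the abstract.

The proof grows a path at both ends while keeping many nodes available for its completion to a nice cycle. For ordinary cycles, the idea of steering a path toward the heaviest remaining part appears in [2]. Here the rest of the graph must also keep a perfect matching. The next section provides the tools for this.

## 3. Properties of nice paths

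In this section $W$ is a graph with a perfect matching. An edge is *allowed* if it belongs to some perfect matching. The *pieces* of $W$ are the components of the spanning subgraph formed by the allowed edges. We use four classical results; see [12].

**(GE)** (Gallai, Edmonds) In any graph, let $D$ be the set of nodes missed by some maximum matching, and let $A$ be the set of neighbours of $D$ outside $D$. The components of the subgraph induced by $D$ are hypomatchable. Their number is $|A|$ plus the *deficiency*, which is the number of nodes missed by a maximum matching.

**(EF)** (Edmonds, Fulkerson [8]) The node sets missed by the maximum matchings of a graph are the bases of a matroid.

**(Li)** (Little [11]) In a connected graph all of whose edges are allowed, any two distinct edges lie on a common nice cycle.

**(Lo)** (Lovász) If $W$ has more than one piece, then for some nonempty $X$ the graph $W-X$ has $|X|$ odd components and also an even component.

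Call a pair $\{p,q\}$ *removable* if $p\ne q$ and $W-p-q$ has a perfect matching. A nice path of $W$ has an even number of nodes. Its first, third, … edges are allowed. Its second, fourth, … edges extend to a matching that misses only its two ends, so the ends form a removable pair. Taking a symmetric difference gives the converse:

**(3.1)** *If $N$ and $M$ are perfect matchings of $W$ and of $W-p-q$, then $M\triangle N$ contains a nice $p$–$q$ path. This path begins and ends with edges of $N$, and it contains every edge of $M$ that is not allowed in $W$.*

The last assertion holds because all edges on the cycles of $M\triangle N$ are allowed.

**Lemma 3.1.** *If a nice $p$–$q$ path meets a piece $K$, then every node of $K$ lies on a nice $p$–$q$ path.*

**Proof.** Add a path $p\,p^*q^*q$ with two new nodes. The allowed edges of $W$ remain allowed. The given path closes up to a nice even cycle, whose edges are all allowed. Hence $K$ and the edge $p^*q^*$ lie in one piece of the new graph. In that piece, apply (Li) to $p^*q^*$ and an allowed edge at the chosen node of $K$. Then delete $p^*$ and $q^*$. □

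**Lemma 3.2.** *Let $y$ lie on a nice $p$–$q$ path $R$. Let $\mathcal A,\mathcal B$ be node sets such that $y$ lies on no nice path from $\mathcal A$ to $\mathcal B\cup\{q\}$, and on none from $\mathcal A\cup\{p\}$ to $\mathcal B$. Then there is a node $w$ satisfying one of the following.*

(A) *$\{p,w\}$ is removable, and $\{p',w\}$ is not removable for any $p'\in\mathcal A$.*

(B) *$\{q,w\}$ is removable, and $\{q',w\}$ is not removable for any $q'\in\mathcal B$.*

**Proof.** Let $K$ be the piece of $y$. By Lemma 3.1, no nice path of either excluded kind meets $K$. If $p\in K$, then (B) holds with $w=p$.

Otherwise $R$ has an edge $rr'$ with exactly one end in $K$. Let $r$ be the end nearer to $p$. This edge is not allowed, so it has an even position on $R$. Thus $\{p,r\}$ and $\{q,r'\}$ are removable. The graph $W'=W-r-r'$ has no perfect matching, but $W'-p-q$ has one.

By (EF), the nodes missed by maximum matchings of $W'$ fall into classes, and two such nodes can be missed together exactly when their classes differ. In particular, $p$ and $q$ are in different classes.

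Suppose that (A) fails for $w=r$ and (B) fails for $w=r'$. Choose $p'\in\mathcal A$ and $q'\in\mathcal B$ with $\{p',r\}$ and $\{q',r'\}$ removable. Then $p'\ne r'$, since $rr'$ is not allowed. Deleting the edge at $r'$ from a perfect matching of $W-p'-r$ gives a maximum matching of $W'$ that misses $p'$. So $p'$ belongs to a class, and likewise $q'$ does.

One of the pairs $\{p,q'\}$, $\{p',q\}$, $\{p',q'\}$ therefore meets two different classes. Add $rr'$ to a maximum matching of $W'$ that misses this pair. By (3.1), the pair is joined by a nice path through $rr'$. That path meets $K$, a contradiction. □

A family of ordered pairs $(u_j,w_j)$ is *diagonal* if $\{u_i,w_j\}$ is removable exactly when $i=j$.

**Lemma 3.3.**

(i) *If $W$ has a diagonal family of at least $2m$ pairs, then it has a bottleneck of width $m$ with empty neck.*

(ii) *If $ab$ is an allowed edge, then any diagonal family of $W$ becomes a diagonal family of $W-a-b$ after at most two pairs are discarded.*

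**Proof.** We first describe the structure of a nonempty diagonal family. Fix a perfect matching $N$, containing $ab$ in case (ii). Let $U$ be a maximal subset of the nodes $u_j$ such that $W-U$ has deficiency $|U|$. It is nonempty.

Apply (GE) to $W-U$, and put $S=U\cup A$ and $C=V(W)-S-D$. There are $|S|$ components of $D$. They are odd and have all their neighbours in $S$. Hence $N$ matches each $s\in S$ into its own component $K(s)$, and matches $C$ within itself. Call $\{s\}\cup K(s)$ the *cell* of $s$. Form a digraph on $S$ with an arc $s\to s'$ whenever $K(s)$ is adjacent to $s'$.

**(3.2)** *For $s\in S$, the pair $\{s,z\}$ is removable if and only if $z\in K(r)$ for some $r$ reachable from $s$. In that case, for any directed $s$–$r$ path, some perfect matching of $W-s-z$ agrees with $N$ outside the cells of that path.*

Indeed, given a path $s=s_0,\dots,s_l=r$, match $s_i$ into $K(s_{i-1})$ for $i\ge1$, and use the fact that the components are hypomatchable. Conversely, let $R$ be the set reachable from $s$. The $|R|$ odd sets $K(r)$, $r\in R$, have all their neighbours in $R$. So if $W-s-z$ has a perfect matching, one of them contains $z$. This proves (3.2).

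Also, every $z\in D$ forms a removable pair with a node of $U$. To see this, take a maximum matching $M$ of $W-U$ that misses $z$. The path of $M\triangle N$ starting at $z$ must end in $U$, since otherwise it would augment $M$.

Divide the indices $j$ into two groups. In each group we define nodes $s_j,r_j\in S$.

*Group 1: $u_j\in U$.* Put $s_j=u_j$. By (3.2) we may define $r_j$ by $w_j\in K(r_j)$. For $i,j$ in this group, (3.2) shows that $s_i$ reaches $r_j$ exactly when $i=j$.

*Group 2: $u_j\notin U$.* Deleting a node outside $D$ raises the deficiency of $W-U$ by one. So the maximality of $U$ gives $u_j\in D$, say $u_j\in K(r_j)$. The node $w_j$ forms no removable pair with a node of $U$, so $w_j\notin D$.

If $w_j\in S$, put $s_j=w_j$. If $w_j\in C$, take a perfect matching of $W-u_j-w_j$. It joins $S$ to the odd set $C-w_j$ and to each of the $|S|-1$ components other than $K(r_j)$. These edges exhaust $S$. Let $s_j$ be the node matched into $C$. Then $(C-w_j)\cup\{s_j\}$ has a perfect matching, and so does $(S\cup D)-s_j-u_j$.

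In both cases $\{s_j,u_j\}$ is removable, so $s_j$ reaches $r_j$. Suppose that $s_i$ reached $r_j$ for distinct $i,j$ in this group. The matching given by (3.2), modified on $C\cup\{s_i\}$ if $w_i\in C$, would show that $\{u_j,w_i\}$ is removable. So here too $s_i$ reaches $r_j$ exactly when $i=j$.

To prove (i), take $m$ indices from one group, say $1,\dots,m$. Let $R_j$ be the set reachable from $s_j$. Let $S_0$ consist of the nodes lying in at least two of these sets, and put $S_j=R_j-S_0$. Then $s_j\in S_j$, and no arc leaves $S_0$ or any $R_j$. These sets, with the corresponding $K(s)$, form the bottleneck.

To prove (ii), note that a pair removable in $W-a-b$ is removable in $W$. So it suffices to discard those $(u_j,w_j)$ that are not removable pairs of $W-a-b$. Suppose there are some, and apply the construction above to these pairs alone.

Choose directed $s_j$–$r_j$ paths $\Pi_j$. Within each group they are disjoint. Some perfect matching of $W-u_j-w_j$ agrees with $N$ outside the cells of $\Pi_j$ in Group 1, and outside these cells and $C$ in Group 2. None of these matchings contains $ab$. Since Group 1 is nonempty, $ab$ lies in a cell, and every $\Pi_j$ must use that cell. Hence each group has at most one member. □

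## 4. Long nice cycles and bottlenecks

We prove a more general form of Theorem 2.3. The path $Q$ may be a single node.

**Theorem 4.1.** *Let $Q$ be a nice path in a graph $G$. Let $T$ be the set of nodes outside $Q$ that lie on nice cycles containing $Q$. Suppose that*
$$|T|+2\ge(2500(1+m/h))^{2h}.$$
*Then $Q$ lies in a nice cycle with at least $|V(Q)|+2h+2$ nodes, or $G$ has a bottleneck of width $m$ whose neck has at most $|V(Q)|+2h-2$ nodes.*

**Proof.** We construct nice paths $Q=Q_0\subset Q_1\subset\cdots$, adding two nodes at each step. At *level* $i$ we have:

- a nice path $Q_i$ with a left end and a right end, and the graph $W_i=G-V(Q_i)$;
- sets $A_i,B_i\subseteq V(W_i)$ of neighbours of the left and right ends, respectively;
- a set $T_i$, each node of which lies on an *$i$-route*, that is, a nice path of $W_i$ from $A_i$ to $B_i$.

Every $i$-route completes $Q_i$ to a nice cycle. Initially $T_0=T$, and $A_0,B_0$ contain all neighbours of the two ends in $W_0$. We continue as long as $i<h$ and $T_i\ne\emptyset$. If we reach $T_h\neq\emptyset$, we have the required cycle.

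A step that shrinks $T_i$ by a large factor will produce many special nodes, called *records*. The records of all levels together will yield the bottleneck.

**Step 1. (Choice of a direction)** Say that $p\in A_i$ *covers* $z$ if some $i$-route starting at $p$ contains $z$. Define covering by $q\in B_i$ in the same way, using routes ending at $q$. A node of $A_i\cap B_i$ plays these two roles separately. For nonempty $Y\subseteq T_i$, let $\tau(Y)$ be the largest number of nodes of $Y$ covered by one member of $A_i$ or of $B_i$.

Choose $Y$ to maximize $|Y|^2/\tau(Y)$, and put $\tau=\tau(Y)$ and $\rho=|Y|/\tau$. Comparison with $T_i$ gives
$$\tau\rho^2\ge|T_i|.\tag{4.1}$$

For each $y\in Y$, fix an $i$-route through $y$, with ends $p_y\in A_i$ and $q_y\in B_i$. For $y,z\in Y$, write $y\to z$ if $p_y$ or $q_y$ covers $z$. Out-degrees, including loops, are at most $2\tau$. So the set $L$ of nodes with in-degree at most $4\tau$ contains at least half of $Y$. By the choice of $Y$, we have $\tau(L)\ge\tau/4$.

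Thus some member of $A_i$ or $B_i$ covers a set $L'\subseteq L$ of at least $\tau/4$ nodes. We describe the case where this member is $p\in A_i$. The other case is its mirror image. For each $z\in L'$, fix an $i$-route from $p$ through $z$, and let $q(z)$ be its last node.

**Step 2. (Choice of records)** Say that $y\in Y$ *spoils* $z\in L'$ if $y\to z$ or if $q(z)$ covers $y$. Each $z$ is spoiled by at most $5\tau$ nodes. Hence at most $|Y|/4$ nodes spoil more than $20|L'|/\rho$ members of $L'$. This leaves at least $\rho\tau/4$ candidates in $L$.

Put $M_i=\lfloor\rho/40\rfloor$. Greedily choose $M_i$ candidates such that none is covered by $p$ and no two are joined by an arc. This is possible because $p$ excludes at most $\tau$ candidates, each choice excludes at most $6\tau$, and $6\tau M_i<\rho\tau/4$. The chosen nodes are the records of level $i$.

Let $Z_i$ be the set of members of $L'$ spoiled by none of these records. Then $|Z_i|\ge|L'|/2\ge\tau/8$. Put
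$$A_i'=\{p\},\qquad B_i'=\{q(z):z\in Z_i\}.$$
We have arranged the following.

**(4.2)** *A record $y$ of level $i$ is not covered by a member of $A_i'$ or $B_i'$. Neither $p_y$ nor $q_y$ covers a node of $Z_i$ or another record of level $i$.*

**Step 3. (Extension)** Let $K$ be the piece of $W_i$ containing $p$.

*Case 1. At least half of $Z_i$ lies in $K$.* Choose $q\in B_i'$. Attach $p$ to the left end of $Q_i$ and $q$ to the right end. The new path is nice, because $\{p,q\}$ is removable in $W_i$. Let $A_{i+1}$ and $B_{i+1}$ be the sets of neighbours of $p$ and $q$ in $W_{i+1}$, and put $T_{i+1}=(Z_i\cap K)-\{p,q\}$. By Lemma 3.1, each node of $T_{i+1}$ lies on a nice $p$–$q$ path of $W_i$. The interior of that path is an $(i+1)$-route.

*Case 2. More than half of $Z_i$ lies outside $K$.* Choose a perfect matching $N$ of $W_i$, with $p\bar p\in N$. Attach $p$ and then $\bar p$ to the left end of $Q_i$. Let $A_{i+1}$ be the set of neighbours of $\bar p$ in $W_{i+1}$. Put $B_{i+1}=B_i'-\{p,\bar p\}$ and $T_{i+1}=Z_i-K$.

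Let $z\in T_{i+1}$, and let $K'$ be its piece in $W_i$. The route from $p$ through $z$ to $q(z)$ enters $K'$ by an edge that is not allowed. By (3.1), this edge also lies on a nice $p$–$q(z)$ path beginning with $p\bar p$. Deleting $p$ and $\bar p$ gives an $(i+1)$-route that meets $K'$. The allowed edges of $K'$ remain allowed in $W_{i+1}$. So $z$ lies on an $(i+1)$-route by Lemma 3.1.

In both cases $T_{i+1}\subseteq Z_i\subseteq T_i$. By (4.1) and $\rho<40(M_i+1)$,
$$|T_{i+1}|\ \ge\ \frac{\tau}{16}-2\ \ge\ \frac{|T_i|}{(160(M_i+1))^2}-2.\tag{4.3}$$

This completes the construction. We now compare different levels.

Call two levels *congruent* if the number of nodes added on the left between them is even. The number added on the right is then even too. There are at most two congruence classes. For congruent levels $i<j$ we have:

**(4.4)** *A nice path of $W_j$ is nice in $W_i$. If it starts in $A_j$, it can be prolonged at its start, possibly by no nodes, to a nice path of $W_i$ starting in $A_i'$. The same holds for $B_j$ and $B_i'$.*

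Indeed, the two added segments are paths with even numbers of nodes, so each has a perfect matching. If the left segment is nonempty, its first node belongs to $A_i'$. If it is empty, then $A_j\subseteq A_i'$.

Let $y$ be a record of level $i$. Let $\mathcal A$ consist of $A_i'$ and those nodes $p_{y'}\in V(W_i)$ for which $y'\neq y$ is a record of a congruent level at most $i$. Define $\mathcal B$ from $B_i'$ and the nodes $q_{y'}$ in the same way. We claim that Lemma 3.2 applies in $W_i$ to $y,p_y,q_y,\mathcal A,\mathcal B$.

Suppose that a nice path of an excluded kind contains $y$. If both its ends come from level $i$, it is an $i$-route contradicting (4.2). Otherwise let $l<i$ be the lower of the levels from which its ends come. By symmetry, assume that its last node is $q_{y'}$ for a record $y'$ of level $l$. By (4.4), the path is nice at the level of its first node, and it extends to an $l$-route ending at $q_{y'}$. Since $y\in T_i\subseteq Z_l$, this contradicts (4.2) at level $l$. The claim follows.

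Thus each record $y$ receives a node $w_y$ and a type, (A) or (B). At least a quarter of all records have the same type and lie in the same congruence class. Keep only these, and assume by symmetry that their type is (B).

Let $y$ and $y'$ be distinct kept records, of levels $i\le j$. Then $\{q_y,w_{y'}\}$ is not a removable pair of $W_j$, by (B) for $y'$. Neither is $\{q_{y'},w_y\}$. For $i=j$ this is (B) for $y$. For $i<j$, (4.4) would otherwise give a removable pair $\{q',w_y\}$ of $W_i$ with $q'\in B_i'$, again contrary to (B) for $y$.

Now pass through the levels of the chosen class in order, maintaining a diagonal family in the current graph. At each level, add the pairs $(q_y,w_y)$ of its kept records. By the preceding paragraph, the family stays diagonal.

To pass from $W_i$ to $W_j$ for congruent $i<j$, we delete the ends of $j-i$ edges of one perfect matching, one edge at a time. By Lemma 3.3(ii), at most $2(j-i)$ pairs are lost. So some $W_j$ with $j<h$ has a diagonal family of at least $\frac14\sum M_i-2h$ pairs.

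If this number is at least $2m$, Lemma 3.3(i) gives a bottleneck of $G$ with neck $V(Q_j)$, as required. We may therefore assume that
$$\sum M_i<8(m+h).$$

Suppose that $T_l=\emptyset$ for some $l\le h$, and put $M_i=0$ for $l\le i<h$. By (4.3),
$$|T_i|+3\le(160(M_i+1))^2\,(|T_{i+1}|+3)\qquad(i<l).$$
The inequality of arithmetic and geometric means now gives
$$|T|+3\le3\prod_{i<h}(160(M_i+1))^2\le3\,(1440(1+m/h))^{2h}\le(2500(1+m/h))^{2h}.$$
This contradicts the hypothesis. Hence $T_h\ne\emptyset$. □

By (Li), Theorem 4.1 applies to any allowed edge of any sufficiently large graph with a single piece. For tough graphs we need one more observation.

**Lemma 4.2.** *A 1-tough graph of even order has a single piece. In a 1-tough graph of odd order, any two nodes lie on a common nice cycle.*

**Proof.** The first assertion follows from (Lo).

For the second, let $v\ne y$ be nodes of $G$. Form $G'$ by adding a node $v'$ adjacent to $v$ and to all its neighbours. If $X$ contains neither $v$ nor $v'$, then $c(G'-X)=c(G-X)$. Otherwise $G'-X$ is isomorphic to a graph obtained from $G$ by deleting $|X|-1$ nodes. So $G'$ is 1-tough and has a single piece.

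The edge $vv'$ is allowed, because $G-v$ has a perfect matching. By (Li), it lies on a nice cycle with an allowed edge at $y$. Contracting $vv'$ gives the required cycle of $G$. □

**Proof of Theorem 2.3.** If the order is odd, let $Q$ be the single node $v$. If it is even, let $Q$ be an allowed edge at $v$. By Lemma 4.2 and (Li), every other node lies on a nice cycle containing $Q$. Apply Theorem 4.1. □

## 5. Toughness and subtour elimination

**Proof of Theorem 2.1.** Put $h=k$ and $m=\lfloor 2k/(t-1)\rfloor+2$. Then $1+m/h\le3t/(t-1)$, so Theorem 2.3 applies. Suppose it gives a bottleneck. Deleting $X\cup S$ leaves at least $|S|\ge m\geq 2$ components. Hence
$$t\le\frac{|X|+|S|}{|S|}\le1+\frac{2k}{m}<t,$$
a contradiction. So it gives the cycle. □

**Lemma 5.1.** *Let $G$ be a spanning subgraph of $K_n$, and let $x$ belong to the subtour polytope. Let $\lambda$ be the sum of $x$ over the edges outside $G$.*

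(i) *If $c(G-X)\ge2$, then $c(G-X)-|X|\le\lambda$.*

(ii) *If $G$ has a bottleneck of width $m\ge2$ with neck $X$, then $m\le2|X|+2\lambda$.*

**Proof.** For (i), sum the inequalities $x(\delta(K))\ge2$ over the components $K$ of $G-X$. The edges of $G$ contribute at most $2|X|$, and the other edges at most $2\lambda$.

For (ii), fix $i\geq1$. Let $K_i$ be the union of the sets $K(s)$ with $s\in S_i$, and let $e_i$ be the sum of $x$ over the edges between $S_i$ and $K_i$. Put
$$o_i=\sum_{s\in S_i}x(\delta(K(s)))-e_i\ \ge\ 2|S_i|-e_i.$$
Then
$$2\le x(\delta(S_i\cup K_i))\le o_i+(2|S_i|-e_i)\le2o_i,$$
so $o_i\ge1$. Consequently
$$m+2|S_0|\le\sum_{i=1}^m o_i+\sum_{s\in S_0}x(\delta(K(s))).$$
An edge of $G$ counted on the right has an end in $X\cup S_0$ and is counted once. Any other edge is counted at most twice. So the right side is at most $2|X|+2|S_0|+2\lambda$. □

**Proof of Theorem 2.2.** Let $x$ belong to the subtour polytope. If $n$ is even, then $x/2$ is a convex combination of perfect matchings by Edmonds' theorem [7], and the result follows.

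So let $n$ be odd. Put $G=(V,F)$ and $\lambda=n-x(F)$. It suffices to find a perfect $P_k$-matching of $K_n$ whose total value outside $F$ is at most $\lambda$.

Let $\sigma$ be the least nonnegative integer such that $c(G-X)\le|X|+\sigma$ whenever $c(G-X)\ge2$. By Lemma 5.1(i), $\sigma\le\lambda$.

*Case 1. $\lambda\ge k+2$.* By (GE), the deficiency of $G$ is at most $\max(\sigma,1)\le\lambda$. Starting from a maximum matching, delete edges, if necessary, until more than $k$ nodes are missed. The number of missed nodes is then odd, at least 3, and at most $\lambda$. Join them in a cycle of $K_n$ and double the matching.

*Case 2. $\lambda<k+2$.* Then $\sigma\le k+1$. Form $G^+$ by adding $\sigma$ new nodes, each adjacent to every other node. This graph is 1-tough. Apply Theorem 2.3 with $h=k$ and $m=10k$, choosing $v$ to be a new node if $\sigma>0$. The size condition holds because $27500^2<10^9$.

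Suppose we obtain a bottleneck. Every new node lies in $X\cup S_0$, by condition b) for $i=1,2$. Discard the new nodes and any sets $K(s)$ indexed by them. This leaves a bottleneck of $G$ of width $10k$, with at most $2k$ nodes in its neck. Lemma 5.1(ii) gives $10k<4k+2(k+2)$, which is false.

Hence $v$ lies on a nice cycle of $G^+$ with at least $2k+3$ nodes. If $\sigma=0$, we are done. Otherwise, take a perfect matching of the rest of $G^+$ and delete the new nodes. Regard each old node that loses its partner as a path of length zero.

We obtain at most $\sigma$ disjoint paths of $G$, with at least $k+2$ nodes in all, and a perfect matching of the remaining nodes. Join the paths into one cycle by at most $\sigma\le\lambda$ edges of $K_n$, and double the matching. □

## 6. Some remarks about sharpness

**Remark 6.1.** *There are arbitrarily large 1-tough graphs that are $P_k$-critical for every $k\ge5$.*

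**Proof.** Take a clique $w_1,\dots,w_r$ with $r\ge2$, a node $a$, and paths $a\,u_i\,w_i$ for $1\le i\le r$. If $a\in X$, then $c(G-X)\le1+|X\cap\{w_1,\dots,w_r\}|\le|X|$. If $a\notin X$, there are at most two components, and two only if $|X|\ge r$. So the graph is 1-tough, and hence hypomatchable.

Consider a cycle in a perfect 2-matching. If it avoids $a$, it contains at least three nodes $w_i$, and the corresponding nodes $u_i$ cannot all be covered. If it contains $a$, it must contain $u_i$ whenever it contains $w_i$, so it is a pentagon. Since the order is odd, some cycle must occur. □

The next two examples iterate the familiar half-integral subtour solution on the prism. Let $\Lambda$ be the tree whose internal nodes have degree 3 and whose leaves are all at distance $d\ge1$ from a central node. Take two copies of its line graph, with nodes $e'$ and $e''$ for each edge $e$ of $\Lambda$. For each pendant edge $e$, add the *rung* $e'e''$. The resulting graph $\Gamma$ has $6(2^d-1)$ nodes.

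Put $x=1$ on the rungs and $x=\frac12$ on the other edges. Every node has $x$-degree 2. A cut that splits both copies splits a triangle in each, so it has value at least 2. Any other cut has one side within a single copy, corresponding to a nonempty forest in $\Lambda$. This forest has at least two nodes of degree one, and each contributes a rung or a split triangle. So $x$ belongs to the subtour polytope, and $\Gamma$ is 1-tough by Lemma 5.1(i).

Let the *branch* $\Gamma(e)$ be the subgraph induced by the copies of $e$ and of all edges below it. Only $e'$ and $e''$ have neighbours outside the branch.

An $e'$–$e''$ path in $\Gamma(e)$ uses an odd number of rungs. If $e$ is not pendant, the path therefore traverses exactly one of the two child branches, and has at most four further nodes. By induction it has at most $4d-2$ nodes. This gives:

**(6.1)** *A path with both ends outside $\Gamma(e)$, or a cycle with an edge outside $\Gamma(e)$, has at most $4d-2$ nodes in $\Gamma(e)$.*

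**Remark 6.2.** *For every $k\ge12$, the conclusion of Theorem 2.2 fails for some $n>2^{k/12}$.*

**Proof.** Let $d=\lfloor k/12\rfloor$. Given a cycle of $\Gamma$, take a node of $\Lambda$ nearest the centre such that the cycle uses an edge of one of its two triangles. Applying (6.1) to the branches just below that node shows that the cycle has at most $12d-6$ nodes.

Subdivide one rung, giving both new edges the value 1. We obtain a point of the subtour polytope on $n=6\cdot2^d-5$ nodes whose support $F$ has no cycle longer than $k$. Since $n$ is odd, every perfect $P_k$-matching of $K_n$ satisfies $x(F)\le n-1$. Our point has $x(F)=n$. □

Thus the order beyond which the conclusion of Theorem 2.2 always holds is $2^{\Theta(k)}$.

**Remark 6.3.** *There are $\frac65$-tough graphs of arbitrarily large odd order $n$ with no cycle longer than $24(\log_2n)^2$.*

**Proof.** Add to $\Gamma$ one node adjacent to all others.

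For a path of $\Gamma$, at most $2d$ branches contain an end of the path. Their top nodes number at most $4d$. The other nodes of $\Gamma$ lie in at most $4d+3$ branches that contain no end. By (6.1), every cycle of the enlarged graph therefore has at most $1+4d+(4d+3)(4d-2)\le24d^2$ nodes.

After at most two edges are deleted from $\Lambda$, every component that has an edge contains a pendant edge of $\Lambda$. The corresponding rung joins its two copies. It follows that the only separating pairs of $\Gamma$ have the form $\{e',e''\}$, and that each leaves two components.

Let $c=c(\Gamma-X)\geq 2$. If $c=2$, then $(|X|+1)/c\ge\frac32$. Suppose $c\ge3$, and let $a$ be the number of components with exactly two neighbours. These components have disjoint neighbourhoods, so $2a\le|X|$. The neighbourhood of each node of $\Gamma$ is a union of two cliques, so $2a+3(c-a)\le2|X|$. Hence $c\le\frac56|X|$. □

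For fixed $t$ with $1<t\le\frac65$, the length of nice cycle guaranteed by $t$-toughness thus lies between $\Omega(\log n)$ and, for infinitely many $n$, $O(\log^2n)$. We have not closed this gap.

We have also not proved Theorem 2.2 for arbitrary costs. The restriction is a real one, since $P_5$-matching polytopes already have facets with coefficients other than 0 and 1 [5]. It remains open whether, for fixed $k$ and large $n$, the subtour polytope lies inside the convex hull of the perfect $P_k$-matchings.
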